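\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\pf}{\noindent{\bf Proof: }}
\newcommand{\qed}{\hfill$\diamond$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Minimum Cost Homomorphisms from Minor-Free Graphs: an
Approximation Dichotomy for Loopless and Reflexive Target Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $H$ be a fixed digraph. The problem MinHOM($H$) asks for a
cheapest homomorphism of an input digraph $G$ to $H$, where mapping a
vertex $v$ to a vertex $a$ has a given nonnegative cost $c_a(v)$. We
study this problem on proper minor-closed classes of inputs that
contain all planar graphs. For every undirected graph $H$ that is
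loopless or reflexive we obtain a dichotomy. If $H$ is a
co-circular-arc bigraph or an interval graph, then MinHOM($H$) has a
quasi-polynomial time approximation scheme. Otherwise it is NP-hard to
approximate within any factor. The scheme applies to every digraph $H$
with a \emph{double ordering}, a variant of Min-Max orderings that
uses two unrelated orderings of the vertices. For the graphs above,
the boundary coincides with that of the list homomorphism problem. We
show that the two boundaries differ for digraphs, already for a
transitive digraph on eight vertices, unless NP has quasi-polynomial
time algorithms.
\end{abstract}

\section{Introduction}

Minimum cost homomorphisms first appeared in \cite{GRYT} as a model
for repair analysis. They include vertex cover, multiway cut with a
fixed number of terminals, and many labeling problems with hard
constraints.

A \emph{homomorphism} of a digraph $G$ to a digraph $H$ is a mapping
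$f:V(G)\to V(H)$ that takes arcs to arcs. For fixed $H$, an input of
MinHOM($H$) consists of $G$ and costs
$c_a(v)\in\mathbb{Q}_{\ge0}\cup\{\infty\}$ for $v\in V(G)$ and
$a\in V(H)$. The task is to find a homomorphism $f$ minimizing
$\sum_v c_{f(v)}(v)$. Deciding whether cost zero can be attained is
the \emph{list homomorphism problem} ListHOM($H$), where the list of
$v$ consists of the vertices $a$ with $c_a(v)=0$. When this decision
is NP-hard, so is approximation within any factor.

The exact complexity of MinHOM($H$) was determined for graphs in
\cite{GHRY}, for locally semicomplete and quasi-transitive digraphs by
Gupta, Gutin, Karimi, Kim and Rafiey \cite{GGKKR}, and in general in
\cite{HR12,Tak}. The polynomial cases are few, and attention has moved
to approximation. For loopless graphs and for reflexive graphs, Hell,
Mastrolilli, Nevisi and Rafiey \cite{HMNR12,HMNR26} gave a
$|V(H)|$-approximation whenever the list problem is tractable. They
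also proved that every NP-hard case is NP-hard to approximate within
$1.108$. See \cite{DHL,KZ} for constant factors with other targets. To
approach the optimum, one must therefore restrict the input, a
direction suggested in \cite{KSTW}.

For planar and minor-free inputs the classical tool is Baker's
layering method \cite{Baker}. Mezei, Wrochna and \v{Z}ivn\'y
\cite{MWZ} used it to give polynomial-time approximation schemes for
all \emph{diagonalisable} valued targets. These allow one to pass from
any solution to any other across a bounded number of layers. With
arbitrary costs this property fails as soon as $H$ has two nonadjacent
vertices with loops, or an induced matching with two edges. The costs
can then force an arbitrarily long path to choose between just two
solutions.

In this paper we show that such long-range constraints do not prevent
approximation schemes for loopless or reflexive target graphs. A
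\emph{quasi-polynomial time approximation scheme} (QPTAS) finds, for
each fixed $\eps>0$, a solution of cost at most $1+\eps$ times the
optimum, in time $2^{(\log N)^{O(1)}}$ on inputs of length $N$. The
graph classes below are defined in the next section.

\begin{theorem}\label{dich}
Let $H$ be an undirected graph that is loopless or reflexive. Let
$\cal G$ be a proper minor-closed class containing all planar graphs.
If $H$ is a co-circular-arc bigraph or an interval graph, then
MinHOM($H$) has a QPTAS on $\cal G$. Otherwise it is NP-hard to decide
whether an input in $\cal G$ has a homomorphism of cost zero.
\end{theorem}

A minor-closed class that misses a planar graph has bounded treewidth
\cite{RS}, so the problem is polynomial on it. The class of all graphs
is covered by \cite{GHRY,HMNR26}. Thus Theorem \ref{dich} settles the
remaining minor-closed classes for these targets.

\begin{corollary}\label{bip}
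Let $H$ be any undirected graph with possible loops, and let $\cal G$
be as above. On the bipartite members of $\cal G$, MinHOM($H$) has a
QPTAS if $H$ is a bi-arc graph, and it is NP-hard to approximate
within any factor otherwise.
\end{corollary}

The algorithm works for a class of digraphs suggested by the treatment
of transitive targets in \cite{GGKKR}. There the vertices are ordered
once as tails and once as heads, and the two orderings are merged into
one Min-Max ordering. Four digraphs $O_1,\ldots,O_4$ obstruct the
merging and give NP-hard problems. We keep two orderings and do not
merge them. A \emph{double ordering} of $H$ is a pair of linear
orderings $<_1,<_2$ of $V(H)$ such that, whenever $ab\notin A(H)$
(possibly with $a=b$), there are $i,j\in\{1,2\}$ with
\begin{equation}\label{double}
a'b'\notin A(H)\quad\mbox{for all } a'\ge_i a \mbox{ and } b'\ge_j b .
\end{equation}

\begin{theorem}\label{main}
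Let $H$ be a digraph with a double ordering. Fix $h\ge3$ and a
rational $\eps\in(0,1]$. There is a deterministic
$(1+\eps)$-approximation algorithm for MinHOM($H$) on $n$-vertex
digraphs whose underlying graph has no $K_h$ minor. Its running time
is $n^{O((\log n)^{C/\eps})}$ times a polynomial in the input length,
where $C$ depends only on $H$.
\end{theorem}

For digraphs, tractability of the list problem is no longer enough.

\begin{theorem}\label{trans}
There is a transitive oriented graph $H$ on eight vertices such that
ListHOM($H$) is polynomial-time solvable, but MinHOM($H$) on planar
inputs is NP-hard to approximate within any constant factor less than
$7/6$.
\end{theorem}

We do not classify all digraphs, nor all graphs with both looped and
loopless vertices when the input is not bipartite. We also leave open
whether the scheme can be made polynomial.

Section \ref{term} contains terminology and auxiliary lemmas. Section
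\ref{alg} proves Theorem \ref{main} and the positive parts of the
dichotomies. Section \ref{hard} proves the hardness results.

\section{Further Terminology and Notation}\label{term}

Digraphs may have loops, and a graph is viewed as a symmetric digraph.
It is \emph{reflexive} if every vertex has a loop. An \emph{interval
graph} is the reflexive intersection graph of a family of intervals. A
\emph{co-circular-arc bigraph} is a bipartite graph whose complement
is a circular-arc graph. Such a bigraph has a representation by closed
arcs of a circle with two poles, in which white arcs contain only the
north pole and black arcs contain only the south pole. A white and a
black vertex are adjacent exactly when their arcs are disjoint
\cite{FHH99}.

The bigraph $B(H)$ has vertices $a',a''$ for each $a\in V(H)$, and an
edge $a'b''$ for each $ab\in A(H)$. A graph $H$ is a \emph{bi-arc
graph} if and only if $B(H)$ is a co-circular-arc bigraph
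\cite{FHH03}. We write $H^+$ for $H$ with a new looped vertex joined
in both directions to all vertices. Mapping a vertex to the new one
amounts to deleting it at a price.

\begin{lemma}\label{examples}
The following digraphs have double orderings.
\begin{description}
\item[(a)] Interval graphs.
\item[(b)] Co-circular-arc bigraphs, represented as above, with all
edges oriented from white to black.
\item[(c)] Connected acyclic locally semicomplete digraphs.
\item[(d)] Digraphs whose in-neighborhoods are nested. These include
all interval orders and the digraphs $O_1,\ldots,O_4$ of \cite{GGKKR}.
\item[(e)] $H^+$, whenever $H$ has a double ordering.
\end{description}
\end{lemma}

\pf (a) Order the intervals by increasing left ends and by decreasing
right ends.

(b) Give both half-circles between the poles length $1$. Let $e(a)$
and $e'(a)$ be the lengths of the eastern and western parts of the arc
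of $a$. A white $a$ and a black $b$ are adjacent exactly when
$e(a)+e(b)<1$ and $e'(a)+e'(b)<1$. In $<_1$, list the black vertices
by increasing $e$ and then the white ones by increasing $e'$. In
$<_2$, do the same with the colors exchanged. Let $ab$ be a non-arc.
If $a$ is black, take $i=2$. If $b$ is white, take $j=1$. Otherwise
take $(i,j)=(2,1)$ if $e(a)+e(b)\ge1$, and $(i,j)=(1,2)$ if not.

(c) The proof of \cite[Theorem 3.2]{GGKKR} gives an ordering in which
all arcs go forward, and an arc $a'b'$ forces every arc $ab$ with
$a'\le a<b\le b'$. Take this ordering and its reverse.

(d) The out-neighborhoods are nested as well. Order the vertices by
decreasing out-neighborhoods and by decreasing in-neighborhoods.

(e) Put the new vertex first in both orderings. \qed

We need three auxiliary lemmas. The first is the standard region
growing argument for digraphs; see \cite{LR,KPRT}.

\begin{lemma}\label{grow}
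Let $D$ be a digraph with $N\ge2$ nodes. Let its arcs have lengths
$\ell\ge0$ and weights $w\in[0,\infty]$, where arcs of infinite weight
have length zero. Put $V=\sum w\ell$, with $\infty\cdot0=0$. For any
$\Lambda>0$, one can find in polynomial time a set of arcs of weight
$O(V\log^2N/\Lambda)$ with the following property. After its deletion,
any two nodes in the same strong component are at distance at most
$\Lambda$ in $D$.
\end{lemma}

\pf If $V=0$, delete all arcs of positive length. Otherwise start with
$Y=V(D)$. Suppose the distance from $p$ to $q$ in $D[Y]$ exceeds
$\Lambda$. The out-ball of $p$ and the in-ball of $q$ of radius
$\Lambda/2$ in $D[Y]$ are disjoint. By symmetry, assume the out-ball
has at most $|Y|/2$ nodes. Let $B(a)$ be the out-ball of radius $a$.
Its volume is $V/N$, plus $w\ell$ for each arc inside it, plus
$w\cdot(a-{\rm dist}(p,p'))$ for each arc of $D[Y]$ leaving it from a
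node $p'$.

The volume is nondecreasing in $a$ and lies in $[V/N,2V]$. Except at
finitely many points, its derivative is the weight leaving $B(a)$. So
for some $a<\Lambda/2$ this weight is at most $2\ln(2N)/\Lambda$ times
the volume. Delete the leaving arcs, and recurse on $B(a)$ and
$Y\setminus B(a)$. There are fewer than $N$ splits. Each arc
contributes to $O(\log N)$ of the chosen volumes, since after each
contribution it is deleted or lies in a set of at most half the size.
\qed

The second lemma follows the crossing argument of Biswal, Lee and Rao
\cite{BLR}. Subdivisions are used for a similar purpose in \cite{KL}.
From now on, $\alpha=1/(4h^2)$.

\begin{lemma}\label{minor}
Let $G$ have no $K_h$ minor, let $\emptyset\ne U\subseteq V(G)$, and
let $v_1,\ldots,v_T$ be vertices, not necessarily distinct, where
$T\ge8h^4$. For each $t$, suppose that for at least $(1-\alpha)|U|$
vertices $u\in U$ we are given a connected subgraph $W(t,u)$
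containing $v_t$ and $u$. Choose $(t,u)$ and $(t',u')$ independently
and uniformly from $\{1,\ldots,T\}\times U$. With probability at least
$1/(16h^4)$, we have $t<t'$ and the subgraphs $W(t,u)$ and $W(t',u')$
exist and share a vertex.
\end{lemma}

\pf Let $F$ be $K_h$ with every edge subdivided three times. It is
bipartite and has fewer than $2h^2$ edges. Independently give each
node on one side a random index $t$, and each node on the other side a
random $u\in U$. Every edge of $F$ receives a pair $(t,u)$. With
probability at least $1/2$, all the corresponding subgraphs exist.

Suppose they do, and that disjoint edges of $F$ have disjoint
subgraphs. For each vertex of $K_h$, take the union of the subgraphs
of the edges of $F$ at that vertex. These $h$ unions are connected and
pairwise disjoint. The two middle edges of each subdivided edge give a
connected subgraph that meets the two relevant unions. It avoids the
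other unions and the other middle subgraphs. We obtain a $K_h$ minor,
a contradiction.

There are at most $2h^4$ pairs of disjoint edges in $F$, and disjoint
edges receive independent pairs. Hence $W(t,u)$ and $W(t',u')$ exist
and meet with probability at least $1/(4h^4)$. Subtract the
probability $1/T$ that $t=t'$, and use symmetry. \qed

The third lemma collects standard facts about martingales.

\begin{lemma}\label{mart}
Let $X_0,X_1,\ldots$ be a finite martingale with values in $[0,1]$,
where $X_0$ is constant. Let $n\ge2$ and $k\ge1$ be integers, and let
$\theta>0$.
\begin{description}
\item[(a)] $\E\max_tX_t\le10X_0\ln n+n^{-10}$.
\item[(b)] With probability at least $1-2^{-k}$, the martingale passes
from a value at least $\theta$ to a value at most $\theta/2$ no more
than $k$ times.
\item[(c)] Let $\Delta_t$ be the expectation of $(X_{t+1}-X_t)^2$
given the history up to time $t$. Then
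$\Pr(\sum_t\Delta_t>k)\le2^{-k}$.
\end{description}
\end{lemma}

\pf The maximal inequality says that $\Pr(\max_tX_t\ge a)\le X_0/a$.
Integration over $n^{-10}\le a\le1$ gives (a). The same inequality
shows that a return to $\theta$ from a value at most $\theta/2$ has
probability at most $1/2$, which gives (b). For (c), each $\Delta_t$
is at most $1/4$, and so is the expected sum of the remaining terms
after any stopping time. Cut the sum into blocks, closing a block as
soon as it exceeds $1/2$. Each block is at most $3/4$. Given that the
previous block is closed, it is closed with probability at most $1/2$.
\qed

\section{Approximable cases}\label{alg}

Fix $H$, a double ordering of $H$, $h$ and $\eps$. Constants in
$O(\cdot)$ may depend on them. Put $d=|V(H)|$. We assume that $n$ is
large, since small inputs can be solved by exhaustive search. We also
assume that $G$ is loopless, since a loop can be replaced by infinite
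costs.

The plan is as follows. We write the problem with clauses of size two
and solve a Sherali--Adams relaxation \cite{SA}. Either the
implication digraph of the clauses can be broken cheaply into smaller
pieces, or it has many short paths. In the second case we condition on
a random short path. Paths obtained at different times must often meet
in $G$. Because there are only two orderings, paths that meet are
correlated, and so the second case cannot persist. The use of
conditioning to remove correlation comes from \cite{BRS}. It makes
little progress on variables that are almost constant, and much of the
work goes into fixing those variables at almost no cost.

\medskip

We start with a weighted form of the 2-SAT encodings of
\cite{FH,FHH99}. Let $\pi_i(a)\in\{1,\ldots,d\}$ be the position of
$a$ in $<_i$. For $i=1,2$, each vertex $v$ of $G$ has a \emph{chain}
of Boolean variables $z_i(v,0),\ldots,z_i(v,d)$. The intended meaning
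of $z_i(v,s)$ is $\pi_i(f(v))>s$. There are three kinds of clauses.
\begin{itemize}
\item \emph{Chain clauses}: $z_i(v,0)$, $\neg z_i(v,d)$, and
$z_i(v,s)\vee\neg z_i(v,s')$ for all $s<s'$.
\item \emph{Arc clauses}: $\neg z_i(u,s)\vee\neg z_j(v,t)$, whenever
$uv\in A(G)$ and $H$ has no arc $ab$ with $\pi_i(a)>s$ and
$\pi_j(b)>t$.
\item \emph{Vertex clauses}: $z_1(v,s)\vee z_2(v,t)$ for all $s,t$,
with weight
$$\min\{c_a(v):\ \pi_1(a)\le s,\ \pi_2(a)\le t\},$$
where $\min\emptyset=\infty$.
\end{itemize}
Chain and arc clauses have infinite weight. We write $w_\kappa$ for
the weight of a clause $\kappa$, and $w(S)$ for the total weight of a
set $S$ of clauses. A clause is \emph{hard} if its weight is infinite,
and \emph{soft} otherwise. An assignment is \emph{feasible} if it
satisfies all hard clauses. Its \emph{cost} is the sum over all
vertices $v$ of the largest weight of a violated vertex clause at $v$.

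\begin{lemma}\label{encode}
Every homomorphism of finite cost gives a feasible assignment of no
larger cost, and conversely.
\end{lemma}

\pf A homomorphism gives an assignment by the intended meaning.
Conversely, take a feasible assignment. Let $s_i(v)$ be the least $s$
for which $z_i(v,s)$ is false. Let $f(v)$ be a cheapest vertex $a$
with $\pi_1(a)\le s_1(v)$ and $\pi_2(a)\le s_2(v)$. It exists, and its
cost is the weight of a violated vertex clause at $v$. Suppose
$uv\in A(G)$, but $ab\notin A(H)$ for $a=f(u)$ and $b=f(v)$. With
$i,j$ as in (\ref{double}), the arc clause
$\neg z_i(u,\pi_i(a)-1)\vee\neg z_j(v,\pi_j(b)-1)$ is violated, a
contradiction. \qed

By 2-SAT we can recognize the inputs with optimum $\infty$ and solve
those with optimum $0$. For the others, we try all possibilities for
the largest cost used by an optimal homomorphism, replace larger costs
by $\infty$, and rescale. So we may assume that soft clauses have
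weight at most $1$ and that the optimum is at least $1$.

Put $\gamma=\eps/(8(d+1)^2)$. The \emph{penalized cost} of an
assignment is its cost plus $4\gamma$ times the total weight of the
violated soft clauses. It is at least the cost and at most $1+\eps/2$
times the cost. The other parameters are
$$L=\lceil\log_2n\rceil,\quad \delta=L^{-2},\quad
\theta=\delta^{\lceil1/\gamma\rceil},\quad \sigma=\theta/4,\quad
\rho=\sigma^2/4,\quad \lambda=20L/\sigma,\quad\Lambda=L^3/\delta,$$
$$K=\lceil2+2\Lambda/\rho\rceil,\quad T=\lceil KL^2/\sigma^4\rceil,
\quad M=\lceil\lambda L^2/\delta\rceil,\quad R=KTM .$$
Note that $RL=O(L^{C/\eps})$ for some $C$ depending only on $d$.

When we work on a set $U\subseteq V(G)$, we consider only the clauses
whose variables all belong to vertices of $U$. A
\emph{pseudo-distribution} $\mu$ of \emph{level} $r\ge3$ on $U$ gives,
for every $X\subseteq U$ with $|X|\le r$, a probability distribution
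on the feasible assignments of $X$. These distributions must agree on
intersections. We write $\mu[A]$ for the probability of an event $A$
involving at most $r$ vertices. We write $\mu[\neg\kappa]$ for the
probability that $\kappa$ is violated, and $\Phi(\mu)$ for the
expected penalized cost, computed vertex by vertex. In particular,
\begin{equation}\label{volume}
\sum_{\kappa\ {\rm soft}}w_\kappa\,\mu[\neg\kappa]\le
\Phi(\mu)/(4\gamma).
\end{equation}

We use two operations. To \emph{condition on $X$}, we sample an
assignment of $X$ and pass to the conditional distributions. This
lowers the level by at most $|X|$. Under repeated conditioning, each
probability $\mu[A]$ is a martingale. The second operation uses a
partial assignment $\beta$. We call $\beta$ \emph{closed} if every
hard clause with a literal false under $\beta$ also has a literal true
under $\beta$. Overwriting a feasible assignment by a closed $\beta$
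keeps it feasible, so overwriting turns $\mu$ into a
pseudo-distribution $\mu^\beta$. A literal not assigned by $\beta$ is
\emph{free}.

A literal $p$ is \emph{sure} if $\mu[p]=1$. We say that $\mu$
\emph{splits} along a partition of $U$ if every clause that meets two
parts contains a sure literal.

\begin{proposition}\label{split}
Let $\mu$ have level $r+R$ on $U$, where $r\ge3$ and $|U|\ge2$. With
$n^{O(r+R)}$ operations one can compute a pseudo-distribution $\mu'$
of level $r$ on $U$, and a partition of $U$ into parts of size at most
$(1-\alpha)|U|$ along which $\mu'$ splits. Every sure literal of $\mu$
is sure in $\mu'$, and
$$\Phi(\mu')\le(1+O(\delta))\Phi(\mu)+O(n^{-9}).$$
\end{proposition}

The proof takes five lemmas. The first explains the penalty: it pays
for fixing the unlikely literals. Put
$\eta=1/((2\theta)^{-\gamma}-1)$, so that $\eta=O(\delta)$. Let $\xi$
be the random variable in $[\theta,1/2]$ whose tail
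$\Gamma(a)=\Pr(\xi>a)$ satisfies
\begin{equation}\label{tail}
\Gamma(a)=\eta\,((2a)^{-\gamma}-1)\qquad(\theta\le a\le1/2).
\end{equation}

\begin{lemma}\label{threshold}
Let $\beta_0$ make false every literal $p$ with $\mu[p]<\xi$. Then
$\beta_0$ is closed, and
$\E\,\Phi(\mu^{\beta_0})\le(1+\eta)\Phi(\mu)$.
\end{lemma}

\pf Since $\xi\le1/2$, the assignment is well defined. It makes every
sure literal true. For every clause $\kappa=p\vee q$ we have
\begin{equation}\label{gap}
\mu[\neg q]\le\mu[p]+\mu[\neg\kappa].
\end{equation}
For a hard clause the last term is zero, so $\beta_0$ is closed.

We claim that, for $0\le a<b\le1$,
\begin{equation}\label{power}
a\,(\Gamma(a)-\Gamma(b))\le\gamma\,(b-a)\,(\Gamma(b)+\eta).
\end{equation}
If $a,b\in[\theta,1/2]$, the left side equals
$a(\Gamma(b)+\eta)((b/a)^\gamma-1)$, and
$(b/a)^\gamma-1\le\gamma(b/a-1)$. In general, either the left side is
zero, or we apply this case to $\max(a,\theta)$ and $\min(b,1/2)$.

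Let $\kappa=p\vee q$ be soft, and put $x=\mu[\neg\kappa]$. Let $g$ be
the probability that $\beta_0$ makes one of its literals true. Suppose
overwriting turns $\kappa$ from satisfied to violated. Then one
literal, say $p$, was true and is made false, while $q$ is not made
true. This requires $a<\xi\le b$, where $a=\mu[p]$ and
$b=\mu[\neg q]$. By (\ref{gap}) and (\ref{power}), the probability of
this event, over both $\xi$ and the assignment, is at most
$\gamma x(\Gamma(b)+\eta)$. Moreover $\Gamma(b)\le g$, because
$\Gamma(b)$ is the probability that $q$ is made true.

Hence $\kappa$ becomes newly violated with probability at most
$2\gamma x(g+\eta)$, which adds at most $2w_\kappa$ to the penalized
cost. It turns from violated to satisfied with probability $xg$, which
lowers the penalty by $4\gamma w_\kappa$. The net expected increase is
at most $4\gamma\eta w_\kappa x$. Sum over $\kappa$ and use
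(\ref{volume}). \qed

Let $\beta$ be closed and assign all variables $z_i(v,0)$ and
$z_i(v,d)$. Let $S$ be a set of soft clauses. The \emph{implication
digraph} $D(\beta,S)$ has the free literals as nodes. Its arcs come
from the clauses outside $S$ that have no true literal. Such a clause
with two free literals $p,q$ gives the arcs $\neg p\to q$ and
$\neg q\to p$. One with a single free literal $p$ gives the \emph{unit
arc} $\neg p\to p$. Only soft clauses can give unit arcs.

Let $\bar S$ consist of the soft clauses $\kappa$ for which $S$ has a
clause at the same vertex with weight at least $w_\kappa$. Violating
any number of further clauses of $\bar S$ raises the penalized cost by
at most $(1+\eps/2)w(S)\le2w(S)$. The next lemma builds on the 2-SAT
algorithm of Aspvall, Plass and Tarjan \cite{APT}.

\begin{lemma}\label{components}
Suppose each strong component of $D(\beta,S)$ contains literals of at
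most $k$ vertices, where $k\ge1$. In polynomial time one can extend
$\beta$ to a closed $\beta'$ and partition $U$ into parts of size at
most $k$, so that the following clauses have a literal true under
$\beta'$:
\begin{description}
\item[(i)] every clause outside $\bar S$ with a variable assigned by
$\beta'$ but not by $\beta$;
\item[(ii)] every clause that meets two parts.
\end{description}
\end{lemma}

\pf Work in the subdigraph $D=D(\beta,\bar S)$. Number its strong
components so that no arc leads to a smaller number. Let $o(p)$ be the
number of the component of $p$. Extend $\beta$ by making $p$ false
whenever $o(p)<o(\neg p)$. The literals that remain free form the
components that are closed under negation. Call these components
\emph{contradictory}.

If $p\vee q$ gives two arcs, then $o(\neg p)\le o(q)$ and
$o(\neg q)\le o(p)$. Adding these inequalities shows that either one
of $p,q$ becomes true, or both remain free. In the latter case they
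lie in the same contradictory component. The literal $p$ of a unit arc
$\neg p\to p$ becomes true or remains free. This proves (i), and shows
that $\beta'$ is closed.

We claim that no vertex $v$ has variables in two contradictory
components $Q$ and $Q'$. For two variables of one chain, this follows
from their chain clause. So let $z_1(v,s)\in Q$ and $z_2(v,t)\in Q'$.
Take a path in $Q$ from $\neg z_1(v,s)$ to $z_1(v,s)$. Arc clauses
give no arcs leaving negative literals, and arcs from chain clauses
preserve the sign. So the path leaves the negative literals of this
chain by an arc of a vertex clause $\kappa=z_1(v,s')\vee z_2(v,t')$.
Here $\kappa\notin\bar S$ and $z_1(v,s')\in Q$.

If $z_2(v,t')$ is free under $\beta$, then it lies in $Q$, and $Q=Q'$
by the case of one chain. Otherwise it is false under $\beta$. Since
$\beta$ is closed and $z_2(v,t)$ is free, we have $t<t'$. The clause
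$z_1(v,s')\vee z_2(v,t)$ then has weight at least $w_\kappa$, so it is
not in $\bar S$. Both its literals remain free, and again $Q=Q'$.

Each contradictory component now defines a part, consisting of the
vertices with a variable in it. The other vertices form singleton
parts. A clause meeting two parts is hard, and its literals cannot
both remain free. Since $\beta'$ is closed, (ii) follows. \qed

We now describe a random process that reaches the situation of Lemma
\ref{components}. It has $M$ \emph{phases}. The pseudo-distribution is
changed only by conditioning, and is passed from each phase to the
next. The partial assignment is built afresh in each phase. If a phase
\emph{fails}, the whole process stops.

A phase starts with the current pseudo-distribution, called $\mu_1$.
Draw $\xi$ from (\ref{tail}), and obtain $\beta_0$ from $\mu_1$ as in
Lemma \ref{threshold}. Put $\beta=\beta_0$ and $S_0=\emptyset$. For
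$t=1,\ldots,T$, perform the following steps.

\begin{description}
\item[Step 1.] Give each arc of $D(\beta,S_0)$ the weight of its
clause $\kappa$ and the length
$\max_{s\le t}\mu_s^{\beta_0}[\neg\kappa]$. Apply Lemma \ref{grow},
and let $S_1$ be the set of clauses of the deleted arcs. (If no
literal is free, let $S_1=\emptyset$.) If each strong component of
$D(\beta,S_0\cup S_1)$ contains literals of at most $(1-\alpha)|U|$
vertices, the phase \emph{succeeds} and ends. Its \emph{output} is
$\mu_t^{\beta'}$, with $\beta'$ and the partition given by Lemma
\ref{components} for $S=S_0\cup S_1$.

\item[Step 2.] Otherwise fix a literal in a component that is too
large. For each vertex $u$ with a literal in this component, choose a
directed path $W(t,u)$ in $D(\beta,S_0)$, of length at most $\Lambda$,
from the fixed literal to a literal of $u$. Pick $u\in U$ uniformly at
random. If $W(t,u)$ exists, condition on its marked vertices, defined
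below. Call the resulting pseudo-distribution $\mu_{t+1}$.

\item[Step 3.] Let $\xi_t$ be $\sigma$ plus an independent exponential
random variable of rate $\lambda$. If $\xi_t>\theta/2$, the phase
fails. Otherwise extend $\beta$ by making false every free literal $p$
with $\mu_{t+1}[p]<\xi_t$. Add to $S_0$ every clause that had two free
literals before this step, and now has a false literal but no true
one.
\end{description}
The phase also fails if it completes all $T$ iterations. Exponential
thresholds like that of Step 3 are familiar from low-diameter
decompositions \cite{Bartal}.

To define the marks, traverse $W(t,u)$ and cut it into
\emph{segments}. Whenever the next arc would raise the length of the
current segment above $\rho$, omit that arc and start a new segment at
its head. There are at most $1+\Lambda/\rho$ segments. The first and
last literals of the segments are \emph{marked}, and so are their
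variables and their vertices. A path has at most $K$ marked literals,
so the whole process lowers the level by at most $R$.

The following three facts hold whenever Step 1 is performed.
\begin{description}
\item[(F1)] $\beta$ is closed and $S_0$ contains only soft clauses.
This follows from (\ref{gap}) by induction.
\item[(F2)] Every free literal $p$ has
$\sigma\le\mu_t[p]\le1-\sigma$.
\item[(F3)] If a clause outside $S_0$ has a free literal $p$ and a
false literal, then the latter was made false by $\beta_0$. Hence the
unit arc of this clause has length at least
$\mu_t[\neg p]\ge\sigma>\rho$.
\end{description}
By (F3), both ends of each unit arc on a path are marked. A path
\emph{visits} a vertex of $G$ if it contains one of its literals. The
visited vertices induce a connected subgraph of $G$.

\begin{lemma}\label{cross}
Let $t<t'$ be iterations of one phase. Suppose $W=W(t,u)$ and
$W'=W(t',u')$ visit a common vertex $v$. Then $W'$ has a marked
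variable $z$ with the following property: conditioning $\mu_t$ on the
marked vertices of $W$ changes the probability of $z$ by at least
$\sigma^4$ in mean square.
\end{lemma}

\pf All literals of both paths are free in iteration $t$, so (F2)
applies to them.

\medskip
\noindent{\bf Case 1.} \emph{No chain of $v$ has literals on both
paths.}

Since $v$ has only two chains, each path uses exactly one of them. We
show that each path has a marked literal at $v$. Take a maximal
subpath consisting of literals of $v$. If it contains an end of the
path, we are done. Otherwise it is entered and left through arc
clauses, so it starts with a negative literal and ends with a positive
one. Within one chain, only a unit arc changes the sign, and its ends
are marked.

Let $z$ be a marked variable of $W'$ at $v$. As $v$ is a marked vertex
of $W$, the conditioning determines $z$. The mean square change is
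$\mu_t[z]\mu_t[\neg z]\ge\sigma^4$.

\medskip
\noindent{\bf Case 2.} \emph{Some chain of $v$ has literals on both
paths.}

Take a variable of this chain on $W$ and one on $W'$. For $s\le s'$,
the event $\neg z_i(v,s)\wedge z_i(v,s')$ has probability zero. So the
two variables have literals $p$ and $p'$, respectively, with
$\mu_t[p\wedge p']=0$.

Segments contain no unit arcs. For an arc $a\to b$ in a segment of
either path, the probability $\mu_t[a\wedge\neg b]$ is therefore at
most the length of the arc. For $W'$ this uses the maximum over
earlier iterations in Step 1. Since the level is at least three, all
literals $a,b,c$ satisfy
$$\mu_t[a\wedge\neg c]\le\mu_t[a\wedge\neg b]+\mu_t[b\wedge\neg c].$$
If $p$ lies on $W$, let $q$ be the first literal of its segment.
Otherwise $\neg p$ lies on $W$, and we let $q$ be the negation of the
last literal of its segment. In both cases
$\mu_t[q\wedge\neg p]\le\rho$. Define $q'$ from $p'$ and $W'$ in the
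same way. Then
$$\mu_t[q\wedge q']\le2\rho=\sigma^2/2,\qquad
\mu_t[q]\,\mu_t[q']\ge\sigma^2 .$$
Thus $|{\rm Cov}(q,q')|\ge\sigma^2/2$. The conditioning determines
$q$. By the Cauchy--Schwarz inequality, the conditional probability of
$q'$ has variance at least
${\rm Cov}(q,q')^2/{\rm Var}(q)\ge\sigma^4$. Let $z$ be the variable
of $q'$. \qed

\begin{lemma}\label{fail}
The process fails with probability at most $\delta$.
\end{lemma}

\pf Each execution of Step 3 fails with probability
$e^{-\lambda\sigma}\le n^{-20}$.

Fix a phase. For a variable $z$, let $\Delta_t(z)$ be the expectation
of $(\mu_{t+1}[z]-\mu_t[z])^2$ given the history before $u$ is picked
in iteration $t$. Suppose the phase completes all $T$ iterations. By
Lemma \ref{cross}, for every $t<t'$ and every path $W'=W(t',u')$,
$$\sum_{z\ {\rm marked\ on}\ W'}\Delta_t(z)\ \ge\ \frac{\sigma^4}{|U|}
\,\bigl|\{u:\ W(t,u)\mbox{ and }W'\mbox{ visit a common vertex}\}\bigr|.$$
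Sum over $t<t'$, and average over $(t',u')$. Lemma \ref{minor} holds
for every family of subgraphs, so it applies to the family produced in
this run. It gives a path $W'$ whose marked variables satisfy
$\sum_z\sum_t\Delta_t(z)\ge\sigma^4T/(16h^4)$. One of these at most
$K$ variables has
$$\sum_t\Delta_t(z)\ge\frac{\sigma^4T}{16h^4K}\ge\frac{L^2}{16h^4}.$$
By Lemma \ref{mart}(c), this has probability $2^{-\Omega(L^2)}$ for
each fixed $z$. There are $O(n)$ variables, and $M$ and $T$ are
polylogarithmic in $n$. A union bound finishes the proof. \qed

Step 3 may be expensive in a particular phase. The next lemma shows
that it is cheap in a typical phase, because a probability cannot fall
from $\theta$ to $\theta/2$ very often.

\begin{lemma}\label{cost}
Start the process from $\mu$. Let $Z_j$ be the value of $\Phi$ on the
output of phase $j$, and let $Z_j=0$ if there is no such output. Then
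$$\frac1M\sum_{j=1}^M\E Z_j\le(1+O(\delta))\Phi(\mu)+O(n^{-9}).$$
\end{lemma}

\pf Consider a phase, and let $\nu$ be the current pseudo-distribution
when it ends. Call a soft clause $\kappa$ \emph{lost} if $\beta_0$
makes one of its literals false, and Step 3 makes the other literal
$p_\kappa$ false.

Suppose the phase succeeds, and put $S=S_0\cup S_1$. Compare the
results of overwriting an assignment by $\beta_0$ and by $\beta'$. Let
$\kappa\notin\bar S$ be a soft clause satisfied by the first result
and violated by the second. It has no literal true under $\beta'$. By
Lemma \ref{components}(i), a literal that satisfied it was made false
in Step 3. As $\kappa\notin S_0$, the other literal was false already.
By (F3), $\kappa$ is lost, and $p_\kappa$ is true in the original
assignment. Therefore
\begin{equation}\label{four}
Z_j\le\Phi(\nu^{\beta_0})+2\sum_{\kappa\ {\rm lost}}w_\kappa\nu[p_\kappa]
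+2w(S_1)+2w(S_0).
\end{equation}
This also holds for a failed phase, where we put $S_1=\emptyset$. For
a phase that never starts, all four terms are taken to be zero. We
bound their expectations in turn.

\emph{First term.} The value of $\Phi$ on the current
pseudo-distribution is a martingale throughout the process. Within a
phase, $\Phi(\mu_t^{\beta_0})$ is a martingale once $\beta_0$ is
drawn. By Lemma \ref{threshold},
\begin{equation}\label{first}
\E\,\Phi(\nu^{\beta_0})=\E\,\Phi(\mu_1^{\beta_0})\le(1+\eta)\Phi(\mu).
\end{equation}

\emph{Second term.} If $\kappa$ becomes lost in iteration $t$, then
$$\mu_{t+1}[p_\kappa]\le\theta/2\le\theta\,\mu_{t+1}[\neg p_\kappa]
=\theta\,\mu_{t+1}^{\beta_0}[\neg\kappa].$$
Apply optional stopping to both sides. Given $\mu_1$ and $\beta_0$,
the expected contribution of $\kappa$ to the sum is at most
$\theta w_\kappa\mu_1^{\beta_0}[\neg\kappa]$. By (\ref{volume}) and
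(\ref{first}), the second term has expectation $O(\theta)\Phi(\mu)$,
and $\theta\le\delta$.

\emph{Third term.} The quantity $V$ of Lemma \ref{grow} is at most
$2\sum_\kappa w_\kappa\max_t\mu_t^{\beta_0}[\neg\kappa]$. The sum is
over $O(n)$ soft clauses, each of weight at most $1$. By Lemma
\ref{mart}(a), (\ref{volume}) and (\ref{first}), its expectation is
$O(L)\Phi(\mu)+O(n^{-9})$. Since $\Lambda=L^3/\delta$, we get
$\E\,w(S_1)=O(\delta)\Phi(\mu)+O(n^{-9})$.

\emph{Fourth term.} Here we sum over all phases. Fix a soft clause
$\kappa=p\vee q$. Consider an execution of Step 3 before which both
$p$ and $q$ are free, and put $x=\mu_{t+1}[\neg\kappa]$. By
(\ref{gap}), the clause joins $S_0$ only if
$$\mu_{t+1}[p]<\xi_t\le\mu_{t+1}[p]+x,$$
or the same holds for $q$. The density of $\xi_t$ at any point is at
most $\lambda$ times its tail at that point. So, given the history,
the displayed event has probability at most
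$\lambda x\Pr(\xi_t>\mu_{t+1}[p])$.

Let $N_p$ count the executions of Step 3, over all phases, before
which $p$ is free and in which $\xi_t>\mu_{t+1}[p]$. Define $N_q$
likewise. Let $x^*$ be the largest probability of $\neg\kappa$ under
the current pseudo-distribution during the whole process. The expected
number of phases in which $\kappa$ joins $S_0$ is then at most
$\lambda\,\E[x^*(N_p+N_q)]$.

Each phase contributes at most one to $N_p$. If it contributes, then
$p$ had probability at least $\theta$ at the start of the phase.
Unless the process fails at that execution, the probability has since
fallen below $\theta/2$. By Lemma \ref{mart}(b), we have
$N_p\le20L+1$ except with probability $n^{-20}$. Always $N_p\le M$.
Lemma \ref{mart}(a) now gives
$$\E[x^*N_p]\le(20L+1)\,\E x^*+Mn^{-20}
=O(L^2)\,(\mu[\neg\kappa]+n^{-10}).$$
Multiply by $\lambda w_\kappa$, sum over $\kappa$, and divide by
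$M\ge\lambda L^2/\delta$. By (\ref{volume}), the average of
$\E\,w(S_0)$ over the phases is $O(\delta)\Phi(\mu)+O(n^{-9})$.

The four estimates and (\ref{four}) prove the lemma. \qed

\noindent{\bf Proof of Proposition \ref{split}: } By Lemmas \ref{fail}
and \ref{cost}, some phase of some run without failure has an output
$\mu'$ satisfying the required inequality. Every output splits along
its partition, by Lemma \ref{components}(ii). Sure literals stay sure
under conditioning, and $\beta_0$ makes them true.

To find $\mu'$, enumerate all runs and take an output with least
$\Phi$. A threshold matters only through the set of literals that it
fixes and through whether it causes failure, so it has $O(n)$ relevant
outcomes. There are at most $n$ choices of $u$, and at most $d^{2K}$
outcomes of each conditioning. Hence there are $n^{O(R)}$ runs. \qed

\noindent{\bf Proof of Theorem \ref{main}: } Let
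$m=\lceil\alpha^{-1}\ln n\rceil$. By linear programming, find a
pseudo-distribution $\mu$ of level $3+mR$ on $V(G)$ that minimizes
$\Phi$. By Lemma \ref{encode}, $\Phi(\mu)\le(1+\eps/2){\rm OPT}$,
where OPT is the optimum of the input. Apply Proposition \ref{split},
restrict the result to each part, and recurse. The recursion has depth
at most $m$ and uses the proposition fewer than $n$ times. On a
singleton part, choose an assignment of least penalized cost in the
support.

The resulting assignment is feasible. Hard clauses at one vertex hold
by definition. An arc clause has a sure literal when its two vertices
are separated, and that literal stays sure. The cost is at most
$$(1+O(\delta))^m\,(\Phi(\mu)+O(n^{-8}))\le(1+\eps)\,{\rm OPT}$$
for large $n$, because $\delta m=O(1/L)$ and ${\rm OPT}\ge1$. Lemma
\ref{encode} turns the assignment into a homomorphism of no larger
cost.

The linear program has size $n^{O(mR)}$. Every later probability is a
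quotient of two sums of entries of its solution. As
$mR=O(L^{C/\eps})$, the running time is as claimed. \qed

The positive part of Theorem \ref{dich} follows. For interval graphs,
use Lemma \ref{examples}(a). For a co-circular-arc bigraph, the input
must be bipartite. Orient each of its components from one side to the
other, in both possible ways, and use Lemma \ref{examples}(b).

For Corollary \ref{bip}, let $G$ have sides $X$ and $Y$. Homomorphisms
of $G$ to $H$ correspond to homomorphisms of $G$ to $B(H)$ that send
$X$ to the vertices $a'$ and $Y$ to the vertices $a''$. Infinite costs
enforce this restriction. If $H$ is a bi-arc graph, Theorem \ref{dich}
applies to $B(H)$.

\section{NP-Hardness}\label{hard}

We use two known classifications of list homomorphism problems.

\begin{theorem}\label{lists}{\rm\cite{FH,FHH99}}
ListHOM($H$) is NP-complete if $H$ is a reflexive graph that is not an
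interval graph, or a loopless graph that is not a co-circular-arc
bigraph.
\end{theorem}

A tuple $(a_1,\ldots,a_k)$ of vertices of $H$ \emph{steps to}
$(b_1,\ldots,b_k)$ if, either in $H$ or in its converse, every
$a_ib_i$ is an arc and no $a_1b_j$ with $j\ge2$ is an arc. One tuple
\emph{leads to} another if a nonempty sequence of steps joins them. A
\emph{digraph asteroidal triple} consists of vertices $a_1,a_2,a_3$
for which there are vertices $s,b$ with two properties:
\begin{itemize}
\item $(s,b)$ and $(b,s)$ lead to each other;
\item $(a_1,a_2,a_3)$, $(a_2,a_1,a_3)$ and $(a_3,a_1,a_2)$ all lead to
$(s,b,b)$.
\end{itemize}
This form of the definition is taken from \cite[Definition 2.4]{RRS}.

\begin{theorem}\label{dat}{\rm\cite{HR11}}
If a digraph $H$ has no digraph asteroidal triple, then ListHOM($H$)
is polynomial-time solvable.
\end{theorem}

The next lemma checks that gadgets of the usual kind can be kept
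planar.

\begin{lemma}\label{planar}
If ListHOM($H$) is NP-complete, then it is NP-complete on planar
inputs.
\end{lemma}

\pf If $H$ has no digraph asteroidal triple, then P $=$ NP by Theorem
\ref{dat}, and the claim is trivial. So take such a triple. The
definition forces $s\ne b$ and makes $a_1,a_2,a_3$ distinct. We read
$s$ as $1$ and $b$ as $0$.

A sequence of steps defines an oriented path, whose lists consist of
the entries of the successive tuples. Each coordinate gives a list
homomorphism of this path. If the first vertex takes the first
coordinate, then all vertices must do so.

The path from $(s,b)$ to $(b,s)$ allows the end values $(1,0)$ and
$(0,1)$ and forbids $(1,1)$. The path from $(b,s)$ to $(s,b)$ allows
the same two pairs and forbids $(0,0)$. Placed in parallel, they
express negation.

Now identify the first vertices of the three paths given by the
triple. Let $Q\subseteq\{0,1\}^3$ be the relation expressed on their
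other ends. If the center takes the value $a_i$, then the $i$th end
must be $1$. Each other end may be $0$, and the three paths behave
independently. Hence $Q$ contains the three unit vectors and does not
contain $(0,0,0)$.

If $Q$ contains nothing else, we reduce from planar 1-in-3 SAT
\cite{DF}. Otherwise, by independence of the paths, $Q$ contains a
vector with exactly two ones. Fixing the remaining end to $0$ by its
list expresses $x\vee y$. Together with negation, this expresses
implication. Attaching an implication from each end of the gadget for
$Q$ to a new end expresses $x\vee y\vee z$, and we reduce from planar
3-SAT \cite{Lich}. All gadgets are planar with their ends on the outer
face, so both reductions produce planar inputs. \qed

Theorem \ref{lists} and Lemma \ref{planar} complete the proof of
Theorem \ref{dich}. If $H$ is not a bi-arc graph, they show that
ListHOM($B(H)$) is NP-complete on planar inputs. A connected input of
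this problem is either not bipartite, or reduces to two inputs of
ListHOM($H$) on the same graph, one for each choice of sides. This
completes the proof of Corollary \ref{bip}.

It remains to treat digraphs. Lemma \ref{cross} says that two
implications through a common vertex are correlated. In a transitive
digraph, a vertex can instead carry one bit as a tail and an
independent bit as a head.

\medskip
\noindent{\bf Proof of Theorem \ref{trans}: } Let $H$ have a bottom
level $\{b_0,b_1\}$, a middle level
$\{m_{00},m_{01},m_{10},m_{11}\}$ and a top level $\{t_0,t_1\}$. Its
arcs are $b_jm_{ij}$, $m_{ij}t_i$ and $b_jt_i$ for all
$i,j\in\{0,1\}$. It is a transitive oriented graph.

Consider an input of ListHOM($H$), ignoring isolated vertices. A
vertex with both in-neighbors and out-neighbors must go to the middle
level. A source must go to the bottom or the middle level. If a source
goes to the middle level, its out-neighbors go to the top level, and
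it can be moved to any bottom vertex in its list. So the list of a
source can be restricted to the bottom level if it meets that level,
and to the middle level otherwise. Sinks are treated symmetrically.

Every vertex now has a fixed level and is described by at most two
bits. Its list is expressed by clauses of size at most two. Each arc
is impossible, imposes no condition, or equates two bits. Thus the
problem reduces to 2-SAT.

For the hardness claim we reduce from vertex cover, which is NP-hard
to approximate within any constant factor less than $7/6$ \cite{Has}.
Lists are imposed by infinite costs. Two input vertices with lists in
the middle level can be joined in two ways. A new common out-neighbor
with list $\{t_0,t_1\}$ equates their first bits. A new common
in-neighbor with list $\{b_0,b_1\}$ equates their second bits.

Draw a given graph $F$ in the plane with polynomially many crossings,
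each involving two edges. Place the following vertices in the drawing:
\begin{itemize}
\item at each vertex of $F$, a vertex with list $\{m_{00},m_{11}\}$,
where $m_{11}$ costs $1$;
\item at each crossing, a vertex whose list is the whole middle level;
\item on each edge of $F$, a \emph{test vertex} with list
$\{m_{01},m_{10},m_{11}\}$;
\item between any two of these that are consecutive along an edge, a
vertex with list $\{m_{00},m_{11}\}$.
\end{itemize}
All other finite costs are zero. Join consecutive vertices along each
edge of $F$. At a crossing, use the first bit for one edge and the
second bit for the other. At a test vertex, use different bits on its
two sides.

The resulting digraph is planar. Each test vertex receives the values
of the two ends of its edge and requires one of them to be $1$. Hence
homomorphisms of finite cost correspond to vertex covers of $F$, and
the cost is the size of the cover. \qed

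{\small
\begin{thebibliography}{99}

\bibitem{APT} B. Aspvall, M.F. Plass and R.E. Tarjan, A linear-time
algorithm for testing the truth of certain quantified Boolean
formulas. {\em Inform. Process. Lett.} 8 (1979), 121--123.

\bibitem{Baker} B.S. Baker, Approximation algorithms for NP-complete
problems on planar graphs. {\em J. ACM} 41 (1994), 153--180.

\bibitem{BRS} B. Barak, P. Raghavendra and D. Steurer, Rounding
semidefinite programming hierarchies via global correlation. {\em
Proc. FOCS 2011}.

\bibitem{Bartal} Y. Bartal, Probabilistic approximation of metric
spaces and its algorithmic applications. {\em Proc. FOCS 1996}.

\bibitem{BLR} P. Biswal, J.R. Lee and S. Rao, Eigenvalue bounds,
spectral partitioning, and metrical deformations via flows. {\em J.
ACM} 57 (2010).

\bibitem{DHL} I. DeHaan, N. Huang and E. Lee, On the constant-factor
approximability of minimum cost constraint satisfaction problems.
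arXiv:2507.08693.

\bibitem{DF} M.E. Dyer and A.M. Frieze, Planar 3DM is NP-complete.
{\em J. Algorithms} 7 (1986), 174--184.

\bibitem{FH} T. Feder and P. Hell, List homomorphisms to reflexive
graphs. {\em J. Combin. Theory Ser. B} 72 (1998), 236--250.

\bibitem{FHH99} T. Feder, P. Hell and J. Huang, List homomorphisms and
circular arc graphs. {\em Combinatorica} 19 (1999), 487--505.

\bibitem{FHH03} T. Feder, P. Hell and J. Huang, Bi-arc graphs and the
complexity of list homomorphisms. {\em J. Graph Theory} 42 (2003),
61--80.

\bibitem{GGKKR} A. Gupta, G. Gutin, M. Karimi, E.J. Kim and A. Rafiey,
Minimum cost homomorphisms to locally semicomplete and
quasi-transitive digraphs. arXiv:0712.0804.

\bibitem{GHRY} G. Gutin, P. Hell, A. Rafiey and A. Yeo, A dichotomy
for minimum cost graph homomorphisms. {\em European J. Combin.} 29
(2008), 900--911.

\bibitem{GRYT} G. Gutin, A. Rafiey, A. Yeo and M. Tso, Level of repair
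analysis and minimum cost homomorphisms of graphs. {\em Discrete Appl.
Math.} 154 (2006), 881--889.

\bibitem{Has} J. H{\aa}stad, Some optimal inapproximability results.
{\em J. ACM} 48 (2001), 798--859.

\bibitem{HMNR12} P. Hell, M. Mastrolilli, M.M. Nevisi and A. Rafiey,
Approximation of minimum cost homomorphisms. {\em Proc. ESA 2012}.

\bibitem{HMNR26} P. Hell, M. Mastrolilli, M. Nevisi and A. Rafiey,
Approximability and inapproximability of minimum cost homomorphism.
arXiv:2612.17749.

\bibitem{HR11} P. Hell and A. Rafiey, The dichotomy of list
homomorphisms for digraphs. {\em Proc. SODA 2011}.

\bibitem{HR12} P. Hell and A. Rafiey, The dichotomy of minimum cost
homomorphism problems for digraphs. {\em SIAM J. Discrete Math.} 26
(2012), 1597--1608.

\bibitem{KSTW} S. Khanna, M. Sudan, L. Trevisan and D.P. Williamson,
The approximability of constraint satisfaction problems. {\em SIAM J.
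Comput.} 30 (2001), 1863--1920.

\bibitem{KPRT} P.N. Klein, S.A. Plotkin, S. Rao and \'E. Tardos,
Approximation algorithms for Steiner and directed multicuts. {\em J.
Algorithms} 22 (1997), 241--269.

\bibitem{KL} T. Korhonen and D. Lokshtanov, Induced-minor-free graphs:
separators, subexponential algorithms, and improved hardness results.
{\em Proc. SODA 2024}.

\bibitem{KZ} M. Kozik and S. \v{Z}ivn\'y, Constant-factor
approximation of MinCostCSP with a conservative majority polymorphism.
arXiv:2607.10667.

\bibitem{LR} T. Leighton and S. Rao, Multicommodity max-flow min-cut
theorems and their use in designing approximation algorithms. {\em J.
ACM} 46 (1999), 787--832.

\bibitem{Lich} D. Lichtenstein, Planar formulae and their uses. {\em
SIAM J. Comput.} 11 (1982), 329--343.

\bibitem{MWZ} B.F. Mezei, M. Wrochna and S. \v{Z}ivn\'y, PTAS for
sparse general-valued CSPs. {\em Proc. LICS 2021}; arXiv:2012.12607.

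\bibitem{RRS} A. Rafiey, A. Rafiey and T. Santos, Toward a dichotomy
for approximation of $H$-coloring. {\em Proc. ICALP 2019};
arXiv:1902.02201.

\bibitem{RS} N. Robertson and P.D. Seymour, Graph minors. V. Excluding
a planar graph. {\em J. Combin. Theory Ser. B} 41 (1986), 92--114.

\bibitem{SA} H.D. Sherali and W.P. Adams, A hierarchy of relaxations
between the continuous and convex hull representations for zero-one
programming problems. {\em SIAM J. Discrete Math.} 3 (1990), 411--430.

\bibitem{Tak} R. Takhanov, A dichotomy theorem for the general minimum
cost homomorphism problem. {\em Proc. STACS 2010}; arXiv:0708.3226.

\end{thebibliography}
}

\end{document}
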